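\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Idyn}{\mathcal{I}^{\nu}_{\mathrm{dyn}}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}

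\title{Shocks without entropy production at vanishing thermodynamic loss\\ in the inviscid limit of three-dimensional gas dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Thermodynamically informed neural networks (THINNs) use a large deviations rate functional as their loss. For scalar conservation laws, a loss that vanishes together with the viscosity selects the entropy solution. We show that this selection fails for the three-dimensional compressible Navier--Stokes--Fourier system of an ideal gas with constant positive transport coefficients. Every planar, piecewise regular entropy solution without vacuum of the \emph{isentropic} Euler equations is an inviscid limit of uniformly bounded smooth fields, which can be taken to be networks, whose loss for the \emph{full} system tends to zero. The shocks of such a limit produce no entropy and violate the Rankine--Hugoniot condition for the energy. The missing energy is stored in oscillations of one transverse velocity component, and density, temperature and the other two components converge strongly. Consequently, an a posteriori estimate that is uniform in the viscosity, which holds for bounded fields while the Euler solution is Lipschitz, can fail immediately after the first shock. We obtain no rate for the decay of the loss.
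\end{abstract}

\tableofcontents

\section{Introduction}

THINNs, proposed by Castro and Gess \cite{CG}, approximate a dissipative PDE by minimizing the rate functional of the fluctuating system behind it. A field with a small loss is then one that the physical system follows at a small large deviations cost. The idea is most attractive in the presence of shocks, where the inviscid equation has many weak solutions and the second law is needed to choose among them. Indeed, the experiments in \cite{CG} for Burgers' equation with viscosity $\nu=10^{-5}$ clearly favor THINNs over the usual $L^2$ loss. The a posteriori estimate proved there deteriorates exponentially in $\nu^{-1}$. It is known, however, that for scalar laws in one dimension the rate functional enforces the entropy condition as $\nu\to0$ \cite{BBMN}.

This work asks whether the thermodynamic loss also identifies the shocks of a gas. On the torus $\T^3=\R^3/\mathbb Z^3$ consider
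\begin{equation}\label{eq:nsf}
\begin{aligned}
\partial_t\rho+\Div(\rho u)&=0,\\
\partial_t(\rho u)+\Div(\rho u\otimes u)+\nabla p&=\Div(\nu\A Du+g),\\
\partial_tE+\Div\big((E+p)u\big)&=\Div\big((\nu\A Du+g)u+\nu k\nabla\vartheta+h\big).
\end{aligned}
\end{equation}
For $g=0$ and $h=0$ this is the Navier--Stokes--Fourier system. The loss of a field $U=(\rho,\rho u,E)$ is the relative entropy of its initial value plus the cost of the fluctuating stress $g$ and heat flux $h$ needed to produce it:
\begin{equation}\label{eq:loss}
\ca I^\nu(U)=\ca I_0(U)+\Idyn(U),\qquad
\Idyn(U)=\frac1{4\nu}\inf_{g,h}\int_0^T\!\!\int_{\T^3}\Big(\frac{g:\A^{-1}g}{\vartheta}+\frac{|h|^2}{k\vartheta^2}\Big)dx\,dt .
\end{equation}
Fields with finite loss conserve mass, momentum and energy exactly. The question is whether $\ca I^\nu(U^\nu)\to0$ determines the limit of $U^\nu$ as $\nu\to0$.

The answer is negative. Our main result, Theorem~\ref{thm:main}, starts from any piecewise regular entropy solution without vacuum of the one-dimensional isentropic Euler equations, with shocks of any strength. It produces bounded smooth fields on $\T^3$ with $\ca I^\nu(U^\nu)\to0$ whose density, temperature and longitudinal velocity converge strongly to this solution. The limit is physically wrong, because its shocks do not heat the gas. In Example~\ref{ex:collision} a monatomic gas is compressed by a factor $5$ in a single front, although no Rankine--Hugoniot shock reaches the factor $4$. It follows that no a posteriori estimate that is uniform in $\nu$ can hold for these data, whatever the modulus of continuity. Before shocks appear, such an estimate does hold for bounded fields.

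Section~\ref{sec:loss} defines the loss and its network discretization. Section~\ref{sec:analysis} contains the estimate before shocks, the main theorem and its consequences. The theorem is proved in Section~\ref{sec:construction}. There, each shock is replaced by a fine grid of gas layers that travel with the front and act as guide vanes. They turn the energy that the shock would dissipate into alternating transverse jets. The force between a vane and a stream does no work, and we show that such a force can be transmitted by small eddies at negligible loss.

\subsection{Review of the literature}

\subsubsection*{Loss functions for shocks}

Losses built on weak formulations and entropy inequalities are studied in \cite{DMM,ChG}, and convergence rates for a network method for scalar laws are proved in \cite{CLL}. Examples in which plain least squares misses the entropy solution are given in \cite{ETO}. The failure described here is not a failure of the second law: the specific entropy of our fields converges uniformly to a constant.

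\subsubsection*{Large deviations and the entropy condition}

For asymmetric exclusion, the cost of a weak solution of Burgers' equation is governed by its entropy production of the wrong sign, see \cite{Var,QT}. Bellettini, Bertini, Mariani and Novaga \cite{BBMN} studied the scalar analogue of \eqref{eq:loss} in the limit $\nu\to0$ and showed that limits at zero cost are entropy solutions. A quantitative stability result for scalar shocks in terms of entropy production is given in \cite{CHL}. For incompressible fluids at fixed viscosity, the rate functional is derived in \cite{QY,GHW}. Pathological large deviations of a heat conduction model in dimension $d\ge2$ are found in \cite{Hey}.

\subsubsection*{Selection of shocks in gas dynamics}

In one dimension, Kang and Vasseur \cite{KV} proved that small shocks of the isentropic system are unique and stable among inviscid limits of Navier--Stokes solutions. In several dimensions, convex integration yields infinitely many admissible weak solutions from planar data that generate shocks \cite{CDK,KKMM}. These works also divert the dissipation of the shock into velocity oscillations, and they are the closest to ours in spirit. They concern the inviscid equations only, and leave open whether viscosity or a large deviations cost excludes such behavior. Elling \cite{Ell} argued on numerical grounds that thin filaments can trigger non-uniqueness of planar shocks. We know of no earlier proof that wrong shocks are reached from the viscous equations with a forcing that is negligible in the sense of \eqref{eq:loss}.

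Several ingredients of the proof are classical. The layered equations of Section~\ref{sec:layered} are long-wave equations of Benney type \cite{Ben}, and jumps that convert energy into shear appear in models of hydraulic jumps \cite{RG}. Our eddies are two-and-a-half-dimensional flows as in \cite{DM}, and generating a stress by localized oscillations is the basic step of \cite{DS}.

\section{The THINN loss for gas dynamics}\label{sec:loss}

\textbf{Thermodynamic structure:} Fix $\gamma>1$. States $U=(\rho,m,E)$ lie in the convex set $\ca O=\{\rho>0,\ E>|m|^2/2\rho\}$. Velocity, pressure, temperature and specific entropy are
\[
u=\frac m\rho,\qquad p=(\gamma-1)\Big(E-\frac{|m|^2}{2\rho}\Big),\qquad \vartheta=\frac p\rho,\qquad s=\frac1{\gamma-1}\log\frac p{\rho^\gamma}.
\]
We write $\hh(\rho)=\gamma\rho^{\gamma-1}/(\gamma-1)$ for the enthalpy at $s=0$. The Euler operator is
\[
\ca E(U)=\partial_tU+\Div F(U),\qquad F(U)=\big(m,\ m\otimes u+p\,\Id,\ (E+p)u\big),
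\]
with the convention $(\Div R)_i=\partial_jR_{ij}$. In \eqref{eq:nsf}, $Du$ is the symmetric gradient and $\A D=2\mu(D-\frac13\tr D\,\Id)+\zeta\tr D\,\Id$, where $\mu,\zeta,k>0$ are constants.

\textbf{Fluctuations:} In fluctuating hydrodynamics \cite{LL,Ott}, $g$ and $h$ are white noises with covariances proportional to $2\nu\vartheta\A$ and $2\nu k\vartheta^2$. This leads formally to \eqref{eq:loss}, which we take as the definition of the loss for smooth $U\colon[0,T]\times\T^3\to\ca O$. No large deviations principle is used below. The infimum runs over smooth symmetric $g$ and smooth $h$ satisfying \eqref{eq:nsf}. Given a datum $U_0$, the static part is
\[
\ca I_0(U)=\int_{\T^3}\ca H\big(U(0)\,|\,U_0\big)\,dx,
\]
with the relative entropy of Appendix~\ref{app}. The factor $\nu^{-1}$ in \eqref{eq:loss} is the scaling of \cite{BBMN}. It also multiplies the dynamical loss in the estimate for the heat equation in \cite{CG}.

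Upper bounds on the loss will come from the following observation. Unless indicated otherwise, $\|\cdot\|$ is the $L^2$ norm in all variables.

\begin{lemma}\label{lem:res}
Let $U$ be smooth with values in a compact set $\ca C\subset\ca O$, and let $\ca E(U)=\Div(0,R,q)$ for a smooth matrix field $R$ and a smooth vector field $q$. Then
\[
\Idyn(U)\le C\nu^{-1}\big(\|R\|^2+\|q\|^2\big)+C\nu\big(\|\nabla u\|^2+\|\nabla\vartheta\|^2\big),
\]
where $C$ depends only on $\ca C,\gamma,\A,k$.
\end{lemma}

\begin{proof}
At a nonzero frequency with direction $e$, replace the Fourier coefficient $\hat R$ by $a\otimes e+e\otimes a-(a\cdot e)e\otimes e$, where $a=\hat Re$, and drop the zero mode. This gives a symmetric $R'$ with $\Div R'=\Div R$ and $\|R'\|\le3\|R\|$. Take $g=R'-\nu\A Du$ and $h=q-R'u-\nu k\nabla\vartheta$.
\end{proof}

\textbf{Network discretization:} As in \cite{CG}, the infimum in \eqref{eq:loss} is avoided by parametrizing potentials. Let a symmetric matrix $\Pi$ and a vector $\beta$ be the outputs of a $\tanh$ network with inputs $t,\cos2\pi x_j,\sin2\pi x_j$. With trainable constants $\rho_c,m_c,E_c$, define $U^\theta$ by
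\begin{equation}\label{eq:net}
\rho=\rho_c+\Div\Div\Pi,\qquad m=m_c-\partial_t\Div\Pi,\qquad E=E_c-\Div\beta .
\end{equation}
If $U^\theta$ takes values in $\ca O$, it solves \eqref{eq:nsf} with
\begin{equation}\label{eq:netgh}
g=m\otimes u+p\,\Id-\nu\A Du-\partial_t^2\Pi,\qquad h=(E+p)u-(\nu\A Du+g)u-\nu k\nabla\vartheta-\partial_t\beta .
\end{equation}
Inserting this pair in \eqref{eq:loss} gives a computable loss $\ca L^\nu(\theta)\ge\ca I^\nu(U^\theta)$.

\begin{lemma}\label{lem:net}
Let $U$ be smooth with $\ca I^\nu(U)<\infty$, and let $\delta>0$. There is a network with $\|U^\theta-U\|_{L^\infty}\le\delta$ and $\ca L^\nu(\theta)\le\ca I^\nu(U)+\delta$.
\end{lemma}

\begin{proof}
Take nearly optimal $g,h$, and let the constants be the means of $U(0)$. Choose $\Pi(0)$, $\partial_t\Pi(0)$ and $\beta(0)$ so that \eqref{eq:net} holds at $t=0$, and define $\Pi,\beta$ by integrating \eqref{eq:netgh} in time. By \eqref{eq:nsf}, the identities \eqref{eq:net} then hold at all times. The field and the loss depend continuously on $(\Pi,\beta)\in C^3$. Extend $(\Pi,\beta)$ smoothly from the embedded copy of $[0,T]\times\T^3$ to $\R^7$, and use that $\tanh$ networks with one hidden layer are dense in $C^3$ on compact sets \cite[Theorem~4.1]{Pin}.
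\end{proof}

\section{A posteriori analysis in the inviscid limit}\label{sec:analysis}

\subsection{Before the first shock}

The relative entropy method of Dafermos and DiPerna \cite{Daf,DiP} shows that the loss is reliable as long as the flow is regular.

\begin{prop}\label{prop:before}
Let $\ca C\subset\ca O$ be compact, and let $\bar U$ be a Lipschitz solution of $\ca E(\bar U)=0$ on $[0,T]\times\T^3$ with values in $\ca C$ and datum $U_0$. There is a constant $C$ such that, for all $\nu>0$ and all smooth $U$ with values in $\ca C$,
\[
\sup_{t\le T}\|U(t)-\bar U(t)\|_{L^2(\T^3)}^2\le C\big(\ca I^\nu(U)+\nu\big).
\]
\end{prop}

\begin{proof}
Let $g,h$ satisfy \eqref{eq:nsf}, and put $\mathsf S=\nu\A Du+g$ and $\mathsf j=\nu k\nabla\vartheta+h$. By \eqref{eq:relent} and Young's inequality,
\begin{align*}
\frac d{dt}\int\ca H(U|\bar U)&\le C\int\ca H(U|\bar U)+C\int\big(|\mathsf S|+|\mathsf j|\big)-\int\Big(\frac{\mathsf S:Du}\vartheta+\frac{\mathsf j\cdot\nabla\vartheta}{\vartheta^2}\Big)\\
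&\le C\int\ca H(U|\bar U)+C\nu+C\nu^{-1}\int\big(|g|^2+|h|^2\big).
\end{align*}
Apply Gr\"onwall's lemma and take the infimum over $g,h$.
\end{proof}

\subsection{After the first shock}

The wrong limits will solve the isentropic system
\begin{equation}\label{eq:isen}
\partial_t\bar\rho+\partial_x(\bar\rho\bar v)=0,\qquad \partial_t(\bar\rho\bar v)+\partial_x(\bar\rho\bar v^2+\bar\rho^\gamma)=0 .
\end{equation}
The following class allows centered waves and finitely many times at which shocks form or interact.

\begin{definition}\label{def:pr}
A weak solution $Z=(\bar\rho,\bar\rho\bar v)\in C([0,T_*];L^1(\T))$ of \eqref{eq:isen} is a \emph{piecewise regular entropy solution} if it takes values in a compact subset of $\{\bar\rho>0\}$, its total variation in $x$ is bounded in time, and there are times $0=t_0<\dots<t_J=T_*$ and a constant $C$ with the following properties. Write $\ell(t)=\min_i|t-t_i|$.
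\begin{enumerate}
\item[(a)] On each $(t_{i-1},t_i)$ there are finitely many smooth curves $x=X_l(t)$, at mutual distance at least $\ell(t)/C$, with $|X_l''|\le C/\ell$.
\item[(b)] Off these curves $Z$ is locally Lipschitz, with $|\nabla_{t,x}Z|\le C/\ell$.
\item[(c)] Each curve carries a compressive shock: the right and left traces and the mass flux $j=\bar\rho^\pm(\bar v^\pm-X_l')$ satisfy $j\,(\bar\rho^+-\bar\rho^-)>0$.
\end{enumerate}
\end{definition}

Compressive shocks dissipate mechanical energy at a strictly positive rate. Hence
\[
\Delta(t)=\int_\T\Big(\frac{\bar\rho\bar v^2}2+\frac{\bar\rho^\gamma}{\gamma-1}\Big)(0,x)\,dx-\int_\T\Big(\frac{\bar\rho\bar v^2}2+\frac{\bar\rho^\gamma}{\gamma-1}\Big)(t,x)\,dx
\]
is positive whenever a shock is present before time $t$. We regard $\bar\rho$ and $\bar v$ as functions on $\T^3$ that depend only on $x_1$.

\begin{theorem}\label{thm:main}
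Let $(\bar\rho,\bar v)$ be a piecewise regular entropy solution of \eqref{eq:isen} on $[0,T_*]$, and let $T<T_*$. Let $U_0$ have density $\bar\rho(0)$, velocity $\bar v(0)e_1$ and entropy $s=0$. There are a compact set $\ca C\subset\ca O$ and, for all small $\nu$, networks $U^\nu=U^{\theta_\nu}\colon[0,T]\times\T^3\to\ca C$ such that, as $\nu\to0$:
\begin{enumerate}
\item[(i)] $\ca I^\nu(U^\nu)\le\ca L^\nu(\theta_\nu)\to0$;
\item[(ii)] $\rho^\nu\to\bar\rho$ and $u_1^\nu\to\bar v$ in $C([0,T];L^2(\T^3))$, while $s^\nu\to0$ and $u_3^\nu\to0$ uniformly;
\item[(iii)] $u^\nu_2(t,x)-u_2^\nu(t,x_1,0,x_3)\to0$ uniformly, and for every $t\le T$,
\[
u_2^\nu(t)\rightharpoonup0\ \text{ in }L^2(\T^3),\qquad \frac12\int_{\T^3}\rho^\nu|u_2^\nu|^2(t)\,dx\to\Delta(t).
\]
\end{enumerate}
\end{theorem}

The proof occupies Section~\ref{sec:construction}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that a shock is present before time $t\le T$. There is a compact $\ca C\subset\ca O$ with the following property. For no choice of reference states $U^\nu_{\mathrm{ref}}\in L^1(\T^3)$, and no function $\Phi$ with $\Phi(0+)=0$, does
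\[
\|U(t)-U^\nu_{\mathrm{ref}}\|_{L^1(\T^3)}\le\Phi\big(\ca I^\nu(U)+\nu\big)
\]
hold for all small $\nu$ and all smooth $U$ with values in $\ca C$.
\end{corollary}

\begin{proof}
The reflection $x_2\mapsto-x_2$, $u_2\mapsto-u_2$ preserves $U_0$ and the loss. Enlarge the set $\ca C$ of the theorem so that it is invariant, and let $\tilde U^\nu$ be the reflection of $U^\nu$. By (iii), $\int\rho^\nu|u_2^\nu-\tilde u_2^\nu|^2(t)\,dx\to8\Delta(t)>0$. Both fields take values in $\ca C$, so their distance in $L^1$ stays bounded below, while both losses tend to zero.
\end{proof}

\begin{example}[Colliding streams]\label{ex:collision}
Let $\bar\rho(0)=1$ and $\bar v(0,x)=-V\operatorname{sign}x$ on $(-\frac12,\frac12)$, with $0<V<2\sqrt\gamma/(\gamma-1)$. For a short time the solution of \eqref{eq:isen} consists of two rarefactions issuing from $x=\frac12$ and two shocks issuing from $x=0$. The shocks have speeds $\pm V/(\rho_*-1)$ and enclose the density $\rho_*>1$ given by $(\rho_*^\gamma-1)(1-\rho_*^{-1})=V^2$. Take $\gamma=5/3$ and $\rho_*=5$, so that $V\approx3.30$. The limit in Theorem~\ref{thm:main} then has fronts of speed about $0.83$ and compression ratio $5$. The shocks of the full Euler system with the same datum have speed about $1.45$ and compression ratio about $3.3$.
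\end{example}

\begin{example}[Lipschitz data]
Write $c=\sqrt{\gamma\bar\rho^{\gamma-1}}$ and consider a simple wave, in which $\bar v+2c/(\gamma-1)$ is constant. Let the initial characteristic speed $\bar v-c$ be periodic and Lipschitz, with slope $-1/t_1$ on one interval, slope zero on the two adjacent intervals, and nonnegative slope elsewhere. The solution is Lipschitz on $[0,T]$ for each $T<t_1$. At time $t_1$ it has a single jump, across which $\bar v$ decreases. The solution of this Riemann problem contains a shock and no vacuum, so the flow is piecewise regular somewhat beyond $t_1$. For this datum, Proposition~\ref{prop:before} applies up to every time before $t_1$, and Corollary~\ref{cor} applies at all times just after $t_1$.
\end{example}

\begin{remark}
The fields in Theorem~\ref{thm:main} must depend on $x_2$, although by (iii) they do so only slightly. For fields independent of $x_2$, testing the second momentum equation with $u_2$ gives $\frac d{dt}\int\frac12\rho u_2^2\le(4\nu\mu)^{-1}\int|g|^2$. For such fields with values in $\ca C$ we therefore have $\int\rho u_2^2\le C\,\ca I^\nu(U)$.
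\end{remark}

\section{Construction of fronts without entropy production}\label{sec:construction}

We first describe the mechanism informally. Consider a shock of \eqref{eq:isen} at rest, with mass flux $j>0$, and spread the rise of the density over a thin zone. In this zone, let a volume fraction $\varphi$ of the gas stand still, in sheets normal to $e_3$. Between the sheets the gas streams with velocity $(c,\pm w,0)$, with alternating signs. Conservation of mass, momentum and energy at constant entropy reads
\[
\rho(1-\varphi)c=j,\qquad jc+\rho^\gamma=\text{const},\qquad \tfrac12(c^2+w^2)+\hh(\rho)=\text{const}.
\]
The pressure is a convex function of $1/\rho$. Hence $\varphi$ vanishes at the two end states and is positive in between. Moreover $d(w^2/2)=(c/j-1/\rho)\,dp\ge0$, so the gas enters with $w=0$ and leaves with $w>0$. Bernoulli's law holds in the streams, which means that the force exerted on them by the sheets does no work.

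The proof runs from the finest scale to the coarsest. Section~\ref{sec:packets} builds eddies that carry such a force, and Section~\ref{sec:layered} inserts them in a layered flow. Section~\ref{sec:three} bounds the loss of a flow with three types of layers by the mass they exchange. Section~\ref{sec:shocks} approximates $(\bar\rho,\bar v)$ by such flows. Vectors orthogonal to $e_3$ are called horizontal.

\subsection{Eddies that transmit a stress across a shear}\label{sec:packets}

\begin{lemma}\label{lem:packet}
Let $R,\delta>0$, and let $\ca P$ be the set of pairs of horizontal vectors $(S,\sigma)$ with $|S|,|\sigma|\le R$ and $S\cdot\sigma=0$. There are a box $Q\subset\R_\tau\times\R^3_\xi$, centered at the origin, and a continuous map $K$ from $\ca P$ to the symmetric matrices, with $K_{i3}(S,\sigma)=-\sigma_i$ for $i=1,2$, such that the following holds.

For each $(S,\sigma)\in\ca P$ there are vector fields $z,\mathsf e$, a function $\pi$ and a matrix field $G$, all in $C_c^\infty(Q)$ and bounded in $C^2$ uniformly over $\ca P$. With $b=\xi_3S$ and $\mathsf T=z\otimes b+b\otimes z+z\otimes z+\pi\Id$, they satisfy
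\begin{gather}
\Div z=0,\qquad\partial_\tau z+\Div G=0,\qquad\Div\mathsf e=b\cdot z+\frac{|z|^2}2+\frac\pi{\gamma-1},\label{eq:packet}\\
\frac1{|Q|}\int_Q|\mathsf T-G-K|^2\le\delta,\qquad \frac1{|Q|}\int_Q|\nabla z|^2\le C_0|S|^2+\delta,\label{eq:packetest}
\end{gather}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{Step 1: a steady periodic perturbation of Couette flow.} Let
\[
\psi(y_1,y_2)=\sin5y_1+\tfrac12\cos(3y_1+4y_2),
\]
so that $\Delta\psi=-25\psi$. Write $\psi_1,\psi_2$ for its partial derivatives and $\av\cdot$ for the mean of a periodic function. Let $\mathsf s$ be smooth with $\mathsf s(r)=\pm1$ for $\pm r\ge\frac14$. On the strip $|5y_1-n\pi|\le\pi/2$, $n\in\mathbb Z$, set
\[
\Gamma=\frac\pi5\Big(n+\frac{(-1)^n}2\,\mathsf s(\psi)\Big).
\]
Near the common boundary of the strips $n$ and $n+1$ we have $(-1)^n\psi>\frac14$, and both formulas give $\frac\pi5(n+\frac12)$. Thus $\Gamma$ is smooth, it is constant along the flow of $(\psi_2,-\psi_1)$, and $\Gamma-y_1$ is periodic. Put $\tilde\Gamma=\Gamma-y_1-\av{\Gamma-y_1}$. Multiplying $(\psi_2,-\psi_1)\cdot\nabla\tilde\Gamma=-\psi_2$ by $\tilde\Gamma$ and averaging gives $\av{\tilde\Gamma\psi_2}=0$. A direct computation gives $\av{\psi_1\psi_2}=\frac32$.

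Write $\sigma=\frac32a^2e'$, with $a\ge0$ and a horizontal unit vector $e'\perp S$. For $\lambda>0$ let $y_1=\xi_3/\lambda$, $y_2=e'\cdot\xi/\lambda$, and
\[
z^0=\lambda\tilde\Gamma S+a(\psi_2e_3-\psi_1e'),\qquad \pi^0=-\frac{a^2}2\big(\psi_1^2+\psi_2^2+25\psi^2\big).
\]
In the plane spanned by $e_3$ and $e'$, the field $b+z^0$ is a steady Euler flow with pressure $\pi^0$. Its component along $S$ is an affine function of $\Gamma$, and so is transported by that flow. Hence $(b+z^0,\pi^0)$ is a steady solution of the incompressible Euler equations in $\R^3$. We have $|\nabla z^0|\le C(|S|+a/\lambda)$ with an absolute constant. Fix $\lambda$ so large that $|\nabla z^0|^2\le C_0|S|^2+\delta/2$ on $\ca P$. Define
\[
K=\av{z^0\otimes z^0}-\frac{\gamma-1}2\av{|z^0|^2}\Id .
\]
This is a quadratic expression in $S$, $ae'$ and $ae_3$, and so is continuous on $\ca P$. The two averages computed above give $K_{i3}=-\sigma_i$ for $i=1,2$.

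\emph{Step 2: localization.} Let $Q=\{|\tau|,|\xi_3|<M,\ |\xi_1|,|\xi_2|<M^2\}$. Take a product cutoff $\chi=\chi_0(\tau)\chi_1(\xi)\in C_c^\infty(Q)$ with transition zones of width $1$ in $\tau,\xi_3$ and width $M$ in $\xi_1,\xi_2$. Then $\chi=1$ outside a fraction $O(1/M)$ of $Q$. With $\mathsf D=\partial_\tau+b\cdot\nabla$, the function $\mathsf D\chi$ and the derivatives of $\chi$ are bounded uniformly in $M$.

The field $z^0$ is periodic and divergence free with mean zero. Hence $z^0=\Div\Omega$ for the antisymmetric matrix $\Omega_{ij}=\Delta^{-1}(\partial_jz^0_i-\partial_iz^0_j)$, which has mean zero and satisfies $\mathsf D\Omega=0$. Set $z=\Div(\chi\Omega)$, which is divergence free. Commuting $\mathsf D$ with the divergence gives
\begin{equation}\label{eq:lin}
\partial_\tau z+\Div(z\otimes b+b\otimes z)=\Div\big((\mathsf D\chi)\Omega+\chi\Lambda\big),\qquad\Lambda_{ij}=S_i\Omega_{3j}-\Omega_{i3}S_j .
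\end{equation}
By the same identity with $\chi\equiv1$ and by Step 1, the periodic matrix $T^0=\Lambda+z^0\otimes z^0+\pi^0\Id$ is divergence free. Therefore $T^0_{ij}=\av{T^0_{ij}}+\partial_lB_{ijl}$, where $B_{ijl}=\Delta^{-1}(\partial_lT^0_{ij}-\partial_jT^0_{il})$ is antisymmetric in $j,l$. Define
\[
G_{ij}=\big(z\otimes b+b\otimes z-(\mathsf D\chi)\Omega-\chi\Lambda\big)_{ij}+\partial_l(\chi B_{ijl}).
\]
Then \eqref{eq:lin} gives $\partial_\tau z+\Div G=0$.

Next set $\pi=\chi(\pi^0-\kappa(\tau))$, where
\[
\kappa(\tau)\int\chi_1\,d\xi=\int\chi_1\pi^0\,d\xi+(\gamma-1)\int\Big(\frac{\chi_0(\tau)}2|\Div(\chi_1\Omega)|^2-\chi_1S_i\Omega_{i3}\Big)d\xi .
\]
Since $\int b\cdot z\,d\xi=-\int\chi S_i\Omega_{i3}\,d\xi$, the right-hand side of the last equation in \eqref{eq:packet} has zero spatial integral for every $\tau$. Integrating in one variable at a time, we obtain $\mathsf e\in C_c^\infty(Q)$.

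The matrix $\mathsf T-G$ and the gradient $\nabla z$ are bounded uniformly in $M$. In the interior of $\{\chi=1\}$ we have $z=z^0$ and $\mathsf T-G=\av{z^0\otimes z^0}+(\av{\pi^0}-\kappa)\Id$. There, $\kappa\to\av{\pi^0}+\frac{\gamma-1}2\av{|z^0|^2}$ as $M\to\infty$, uniformly over $\ca P$. Hence \eqref{eq:packetest} holds for large $M$.
\end{proof}

\subsection{Layered flows}\label{sec:layered}

From now on $x=x_1$, the fast variable $Y=x_3/d$ has period $2$, and $\av\cdot$ is the mean in $Y$. Norms in $Y$ are taken with respect to this mean.

\begin{definition}\label{def:layered}
A \emph{layered flow} on $[0,T]$ consists of a smooth density $\rho(t,x)>0$, smooth horizontal fields $W,\sigma$ and smooth functions $n,H$ of $(t,x,Y)$, such that
\begin{align}
\partial_t\rho+\partial_x(\rho W_1)+\partial_Y(\rho n)&=0,\label{eq:l1}\\
\partial_t(\rho W)+\partial_x(\rho W_1W)+\partial_Y(\rho nW)+\partial_x(\rho^\gamma)e_1&=\partial_Y\sigma,\label{eq:l2}\\
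\sigma\cdot\partial_YW&=\partial_YH.\label{eq:l3}
\end{align}
We require that $W_1$ is even in $Y$, that $W_2,n,\sigma_1$ are odd, and that $\av{W_2^2}>0$.
\end{definition}

With $E^0=\frac12\rho|W|^2+\rho^\gamma/(\gamma-1)$, equations \eqref{eq:l1} and \eqref{eq:l2} imply
\begin{equation}\label{eq:l4}
\partial_tE^0+\partial_x\big((E^0+\rho^\gamma)W_1\big)+\partial_Y\big((E^0+\rho^\gamma)n\big)=W\cdot\partial_Y\sigma .
\end{equation}
The next result shows that the part of $\sigma$ that does no work does not contribute to the loss.

\begin{prop}\label{prop:layered}
Consider a layered flow, and write $\sigma=\sigma^0+\sigma^1$ with $\sigma^0$ continuous and $\sigma^0\cdot\partial_YW=0$. Let $\eps,\delta>0$. There are periods $d=d(\nu)\to0$ and smooth fields $U^\nu$ with density $\rho$ such that
\begin{equation}\label{eq:close}
u^\nu-W(t,x_1,x_3/d)\to0,\qquad p^\nu-\rho^\gamma\to0\qquad\text{uniformly as }\nu\to0,
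\end{equation}
and
\[
\limsup_{\nu\to0}\Idyn(U^\nu)\le C\Big(\frac{\|\sigma^1\|^2+\|H\|^2}\eps+\eps\|\partial_YW\|^2\Big)+\delta .
\]
The constant $C$ depends on the flow only through upper bounds for $\rho$, $1/\rho$ and $|W|$.
\end{prop}

\begin{proof}
Choose $d$ with $1/(2d)\in\mathbb N$ and $\nu/d^2\to\eps$. Fix $\delta'>0$ and apply Lemma~\ref{lem:packet} with tolerance $\delta'$ and $R=\sup(|\partial_YW|+|\sigma^0|/\rho)$. The matrix $\ca K^0=\rho K(\partial_YW,\sigma^0/\rho)$ is continuous in $(t,x,Y)$. We can therefore choose a smooth symmetric $\ca K(t,x,Y)$ with
\begin{equation}\label{eq:K}
\ca K_{i3}=-\sigma_i\quad(i=1,2),\qquad\|\ca K-\ca K^0\|^2\le2\|\sigma^1\|^2+\delta'.
\end{equation}
In this proof, $O(\cdot)$ is a uniform bound as $d\to0$ with all these choices fixed.

\emph{Step 1: the outer flow.} For functions $W^1,p^1$ of $(t,x,Y)$ to be chosen, let $U^o$ have density $\rho$ and
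\[
u^o=W+d\,(W^1e_2+ne_3),\qquad E^o=E^0+d\Big(\rho W_2W^1+\frac{p^1}{\gamma-1}\Big).
\]
Its pressure is $p^o=\rho^\gamma+dp^1+O(d^2)$. The continuity equation holds exactly by \eqref{eq:l1}. Take
\[
p^1=-\ca K_{33}+\av{\ca K_{33}-\ca K_{11}},
\]
so that $p^1+\ca K_{33}$ does not depend on $Y$. Consider the momentum and energy components of
\[
\ca E(U^o)+d\,\Div(0,\ \ca K,\ \ca KW+He_3).
\]
The terms of order one cancel, by \eqref{eq:l2}--\eqref{eq:K}. What remains is $d\,(f_1,\dots,f_4)$ plus the divergence of a flux of size $O(d^2)$, where
\begin{align*}
f_1&=\partial_x(p^1+\ca K_{11}),\\
f_2&=\partial_t(\rho W^1)+\partial_x(\rho W_1W^1+\ca K_{21}),\\
f_3&=\partial_t(\rho n)+\partial_x(\rho W_1n-\sigma_1),\\
f_4&=\partial_t\Big(\rho W_2W^1+\frac{p^1}{\gamma-1}\Big)+\partial_x\Big(\rho W_1W_2W^1+\frac{\gamma W_1p^1}{\gamma-1}+(\ca KW)_1\Big).
\end{align*}
We have $\av{f_1}=0$ by the choice of $p^1$, and $\av{f_3}=0$ by parity. Let $W^1=\alpha_0(t,x)+\alpha_1(t,x)W_2$. Since $\av{W_2}=\av{W_1W_2}=0$, the condition $\av{f_2}=0$ is a linear continuity equation with a source for $\rho\alpha_0$. Likewise, $\av{f_4}=0$ is one for $\rho\av{W_2^2}\alpha_1$. Their coefficients are smooth because $\av{W_2^2}>0$, and we solve them with zero initial data.

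Each $f_i$ now has a periodic primitive in $Y$, so $df_i$ is the $x_3$-derivative of a function of size $O(d^2)$. Hence
\begin{equation}\label{eq:outer}
\ca E(U^o)=\Div\big(0,\ -d\ca K+O(d^2),\ -d\ca KW-dHe_3+O(d^2)\big).
\end{equation}

\emph{Step 2: one packet of eddies.} Fix a center $(t^c,x^c)$. Denote by $\rho_c$, $V$, $S$ the values of $\rho$, $W$, $\partial_YW$ there. Take the fields of Lemma~\ref{lem:packet} for the value of $(\partial_YW,\sigma^0/\rho)$ at the center, and evaluate them at
\[
\tau=\frac{t-t^c}d,\qquad\xi=\frac{(x_1,x_2,x_3)-x^c-(t-t^c)V}{d^{3/2}} .
\]
They are supported in a box that moves with velocity $V$. In this box,
\begin{equation}\label{eq:taylor}
\rho=\rho_c+O(d),\qquad u^o=V+d^{1/2}b+O(d),\qquad\frac{E^o+p^o}\rho=B_c+d^{1/2}\,V\cdot b+O(d),
\end{equation}
where $B_c=\frac12|V|^2+\hh(\rho_c)$. We add to $U^o$ the perturbation $U'=(0,m',E')$ given by
\[
m'=d^{1/2}\rho_cz,\qquad E'=V\cdot m'+d\rho_c\Div_\xi\mathsf e .
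\]
By \eqref{eq:packet}, $\Div m'=0$, and the following identities are exact:
\begin{equation}\label{eq:exact}
\begin{aligned}
\partial_tm'+\Div\big(m'\otimes V+V\otimes m'+d\rho_cG\big)&=0,\\
\partial_tE'+\Div\big(E'V+B_cm'+d\rho_cG^{\top}V-d^{3/2}\rho_c\partial_\tau\mathsf e\big)&=0.
\end{aligned}
\end{equation}
The new velocity is $u=u^o+m'/\rho=V+d^{1/2}(b+z)+O(d)$. By \eqref{eq:packet} and \eqref{eq:taylor}, the pressure changes by
\begin{equation}\label{eq:pprime}
p'=(\gamma-1)\Big((V-u^o)\cdot m'+d\rho_c\Div_\xi\mathsf e-\frac{|m'|^2}{2\rho}\Big)=d\rho_c\pi+O(d^{3/2}).
\end{equation}
The momentum and energy fluxes therefore change by
\begin{align*}
m'\otimes u^o+u^o\otimes m'+\frac{m'\otimes m'}\rho+p'\Id&=m'\otimes V+V\otimes m'+d\rho_c\mathsf T+O(d^{3/2}),\\
\frac{E^o+p^o}\rho\,m'+(E'+p')u&=E'V+B_cm'+d\rho_c\mathsf TV+O(d^{3/2}).
\end{align*}
Subtracting \eqref{eq:exact}, and writing $\Sigma=\rho_c(\mathsf T-G)$, we obtain
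\begin{equation}\label{eq:inner}
\ca E(U^o+U')-\ca E(U^o)=\Div\big(0,\ d\Sigma+O(d^{3/2}),\ d\Sigma^{\top}V+O(d^{3/2})\big).
\end{equation}
All fluxes on the right are smooth and supported in the moving box.

\emph{Step 3: filling the domain.} Cut the ranges of $t$ and $x_3$ into intervals whose lengths are the duration and the height of a box, and discard the remainders. In each resulting slab, place the centers on a horizontal grid whose spacing is $1+d^{1/2}$ times the width of a box, again discarding the remainders. Within a slab, $V$ is horizontal and is a Lipschitz function of the center, uniformly in $d$. During the lifetime of the boxes, distances between centers therefore change by a factor $1+O(d)$. So for small $d$ the moving boxes are disjoint, and they cover $[0,T]\times\T^3$ up to a set of measure $o(1)$.

Let $U^\nu$ be $U^o$ plus all the perturbations, and let $\Sigma$ now be the sum over all boxes. Then \eqref{eq:close} holds. Since $V=W+O(d^{1/2})$ in each box, \eqref{eq:outer} and \eqref{eq:inner} give $\ca E(U^\nu)=\Div(0,R^\nu,q^\nu)$ with
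\[
R^\nu=d(\Sigma-\ca K)+O(d^{3/2}),\qquad q^\nu=d(\Sigma-\ca K)^{\top}W-dHe_3+O(d^{3/2}).
\]

\emph{Step 4: the loss.} The diameter of a box in the variables $(t,x,Y)$ tends to zero. By \eqref{eq:packetest} and the uniform continuity of $\ca K^0$, we get $\limsup\|\Sigma-\ca K^0\|^2\le C\delta'$. With \eqref{eq:K}, this yields
\[
\limsup_{\nu\to0}d^{-2}\big(\|R^\nu\|^2+\|q^\nu\|^2\big)\le C\big(\|\sigma^1\|^2+\|H\|^2+\delta'\big).
\]
Next, $d\nabla u^\nu=\partial_YW\otimes e_3+\nabla_\xi z+O(d)$, so \eqref{eq:packetest} gives
\[
\limsup_{\nu\to0} d^2\|\nabla u^\nu\|^2\le C\big(\|\partial_YW\|^2+\delta'\big).
\]
Finally $\nabla p^o=O(1)$, and the first expression in \eqref{eq:pprime} gives $\nabla p'=O(d^{-1/2})$. Hence $d^2\|\nabla\vartheta^\nu\|^2\to0$. Apply Lemma~\ref{lem:res}, recall that $\nu/d^2\to\eps$, and choose $\delta'$ small.
\end{proof}

\subsection{Flows with three layers}\label{sec:three}

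We now use one stream, with index $0$, and two types of vanes, with indices $1$ and $2$. Two types are needed because shocks can face in either direction.

\begin{definition}
A \emph{three-layer flow} consists of smooth functions $\rho,w,\varphi_0,\varphi_1,\varphi_2>0$ and $c_0,c_1,c_2$ on $[0,T]\times\T$ with $\sum_i\varphi_i=1$. With
\[
\mu_i=\rho\varphi_i,\qquad r_i=\partial_t\mu_i+\partial_x(\mu_ic_i),\qquad N=\tfrac12\mu_0w^2,
\]
we require the balances of total mass, momentum and energy:
\begin{gather}
\sum_ir_i=0,\qquad\partial_t\sum_i\mu_ic_i+\partial_x\Big(\sum_i\mu_ic_i^2+\rho^\gamma\Big)=0,\label{eq:t1}\\
\partial_t\Big(\sum_i\frac{\mu_ic_i^2}2+N+\frac{\rho^\gamma}{\gamma-1}\Big)+\partial_x\Big(\sum_i\mu_ic_i\Big(\frac{c_i^2}2+\hh(\rho)\Big)+c_0N\Big)=0.\label{eq:t2}
\end{gather}
\end{definition}

The vector $r=(r_0,r_1,r_2)$ is the rate at which the layers exchange mass.

\begin{prop}\label{prop:three}
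Consider a three-layer flow, and let $\delta>0$. There are a layered flow with density $\rho$ and fields $U^\nu$ with density $\rho$ satisfying \eqref{eq:close}, such that $|W|\le C$,
\begin{equation}\label{eq:moments}
\av{W_1}=\sum_i\varphi_ic_i,\qquad\av{W_1^2}=\sum_i\varphi_ic_i^2,\qquad\av{W_2^2}=\varphi_0w^2,
\end{equation}
and
\[
\limsup_{\nu\to0}\Idyn(U^\nu)\le C\big(\|r\|_{L^1}+\delta\big).
\]
The constant $C$ depends on the flow only through upper bounds for $T$, $\rho$, $1/\rho$, $w$ and $|c_i|$.
\end{prop}

\begin{proof}
\emph{Step 1: the profile.} Fix a smooth $\Psi$ with $\Psi(y)=0$ for $y\le-1$ and $\Psi(y)=1$ for $y\ge1$, such that $\Psi-\frac12$ is odd and $\int_{-1}^1(\Psi-\frac12)^2=\frac12$. Such a function is not monotone. It satisfies
\begin{equation}\label{eq:Psi}
\int_{-1}^1\Psi=\int_{-1}^1\Psi^2=\int_{-1}^1\Psi^3=1 .
\end{equation}
Let $Y_1=\varphi_1$ and $Y_2=1-\varphi_2$ be the interfaces, and let
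\[
A_1=(c_0-c_1)e_1+we_2,\qquad A_2=(c_2-c_0)e_1-we_2
\]
be the velocity jumps. They do not vanish. Define the thickness $\eta=\eps(|r|^2+\delta^2)^{-1/2}$, with $\eps$ so small that $5\eta<\min_i\varphi_i$. For $0\le Y\le1$, set
\[
W=c_1e_1+\sum_{i=1}^2A_i\,\Psi\Big(\frac{Y-Y_i}\eta\Big).
\]
By \eqref{eq:Psi}, every polynomial of degree at most three in $W$ has the same integral over $[0,1]$ as it has for the profile with sharp interfaces.

Define $n$, $\sigma$ and $H$ by integrating \eqref{eq:l1}--\eqref{eq:l3} in $Y$, starting at $Y=0$ from $n=H=0$ and $\sigma=\varsigma(t,x)e_2$. By \eqref{eq:t1}, $n$ and $\sigma_1$ vanish at $Y=1$. Then $W\cdot\sigma$ vanishes at both ends, and \eqref{eq:l4} and \eqref{eq:t2} give $H=0$ at $Y=1$. The function $H$ is constant in $Y$ outside the two transition zones. Its value between them is $\varsigma w$ plus a term independent of $\varsigma$. We choose $\varsigma$ so that this value is zero. Thus $H$ is supported in the transition zones.

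Near $Y=0$ and $Y=1$, the functions $W_1,\sigma_2$ are constant in $Y$, $W_2=H=0$, and $n,\sigma_1$ are affine. Reflecting $W_1,\sigma_2$ evenly and $W_2,n,\sigma_1,H$ oddly, we obtain a smooth layered flow that satisfies \eqref{eq:moments}.

\emph{Step 2: the part of the stress that does work.} In this step, $O(\eps)$ may depend on the three-layer flow and on $\delta$. Near the interface $i$ use the coordinate $y=(Y-Y_i)/\eta\in[-2,2]$. By \eqref{eq:l1}, the mass flux through a level set of $y$ is
\[
\rho\eta\,(\partial_t+W_1\partial_x+n\partial_Y)y=-\partial_t\big(\rho(Y_i+y\eta)\big)-\partial_x\Big(\rho\int_0^{Y_i+y\eta}W_1\,dY\Big)=j_i+O(\eps).
\]
Here the derivatives in the middle expression are taken at fixed $y$, and $j_1=-r_1$, $j_2=r_2$. Equation \eqref{eq:l2}, written in nonconservative form, now gives
\[
\partial_y\sigma=j_iA_i\Psi'(y)+O(\eps).
\]
Since $H$ vanishes on both sides of the zone, $\int\sigma\cdot A_i\,\Psi'\,dy=0$. Together these give
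\[
\sigma\cdot\frac{A_i}{|A_i|}=j_i|A_i|\Big(\Psi-\frac12\Big)+O(\eps),\qquad H=\frac{j_i|A_i|^2}2\,(\Psi^2-\Psi)+O(\eps).
\]
Let $\sigma^1$ be the projection of $\sigma$ onto $A_i$, multiplied by a cutoff in $y$ that equals $1$ on $[-1,1]$ and is supported in $(-2,2)$. Extend it by zero and by reflection. Then $\sigma^0=\sigma-\sigma^1$ is smooth and orthogonal to $\partial_YW$, and
\[
\|\sigma^1\|^2+\|H\|^2\le C\iint\eta\,\big(|r|^2+O(\eps^2)\big)\,dx\,dt,\qquad\|\partial_YW\|^2\le C\iint\eta^{-1}\,dx\,dt .
\]
By the choice of $\eta$,
\[
\frac{\|\sigma^1\|^2+\|H\|^2}\eps+\eps\|\partial_YW\|^2\le C\big(\|r\|_{L^1}+\delta\big)+O(\eps^2).
\]
Fix a small $\eps$ and apply Proposition~\ref{prop:layered}.
\end{proof}

\subsection{Vanes that travel with the shocks}\label{sec:shocks}

\begin{prop}\label{prop:shocks}
Let $(\bar\rho,\bar v)$ be a piecewise regular entropy solution, and let $T<T_*$. For all small $L>0$ there is a three-layer flow on $[0,T]$ such that $\rho$, $1/\rho$, $w$ and $c_i$ are bounded uniformly in $L$ and, as $L\to0$,
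\[
\|r\|_{L^1}+\int_\T N(0)\,dx+\sup_{t\le T}\int_\T\Big(|\rho-\bar\rho|^2+\sum_i\varphi_i|c_i-\bar v|^2\Big)dx\to0 .
\]
\end{prop}

\begin{proof}
All constants are independent of $L$, and $\nabla=\nabla_{t,x}$.

\emph{Step 1: mollification.} For a function $F$, let $F_L(t,x)=\iint F(t+La,x+Lb)\chi(a,b)\,da\,db$, where $\chi\in C_c^\infty((0,1)^2)$ is a probability density. The momentum flux $f(Z)=\bar\rho\bar v^2+\bar\rho^\gamma$ is a convex function of $Z$. Set
\[
(\rho,\rho v)=Z_L,\qquad P=f(Z)_L-f(Z_L)+L^2 .
\]
Then $P\ge L^2$, and
\begin{equation}\label{eq:moll}
\partial_t\rho+\partial_x(\rho v)=0,\qquad\partial_t(\rho v)+\partial_x(\rho v^2+\rho^\gamma+P)=0 .
\end{equation}
For $l=1,2$, let $\omega_l(t,x)$ be the mean of $|Z(z)-Z(z')|^l$ over $z,z'\in(t,x)+(0,L)^2$. The function $P-L^2$ is the mean, against the kernel, of $f(Z)-f(Z_L)-Df(Z_L)(Z-Z_L)$, with $Z_L$ evaluated at $(t,x)$. Its gradient is the mean of the same expression against the gradient of the kernel. Therefore
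\begin{equation}\label{eq:P}
P+L|\nabla P|\le C(\omega_2+L^2),\qquad|\nabla Z_L|\le C/L .
\end{equation}
Since $Z$ has bounded variation in $x$ and solves \eqref{eq:isen}, it is Lipschitz in time with values in $L^1$. Hence
\begin{equation}\label{eq:omega}
\sup_{t\le T}\int_\T\big(\omega_1+|Z_L-Z|\big)\,dx\le CL .
\end{equation}

\emph{Step 2: strips around the shocks.} The Rankine--Hugoniot relations give $j^2=-[\bar\rho^\gamma]/[1/\bar\rho]$. Thus $|j|$ is bounded above and below by positive constants, and the shock speeds are bounded. Let $C_1=2+\sup|X_l'|$. For a large constant $A$, define
\[
\ca S_l=\{(t,x):\ \ell(t)\ge AL,\ |x-X_l(t)|\le C_1L\},
\]
where $t$ ranges over the interval on which $X_l$ is defined. If $\ell(t)\ge AL$ and $(t,x)$ lies in no strip, then the square $(t,x)+(0,L)^2$ meets no shock. By Definition~\ref{def:pr}(a), for large $A$ there is a smooth function $\bar c(t,x)$ with
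\[
|\bar c|\le C,\qquad|\nabla\bar c|\le C/L,\qquad\bar c=X_l'(t)\ \text{ on }\ca S_l .
\]
On $\ca S_l$ write $\partial=\partial_t+X_l'(t)\partial_x$. Within a square of mollification, $X_l'$ and the values of $Z$ on either side of the curve vary by $O(L/\ell)$. It follows that, on $\ca S_l$,
\begin{equation}\label{eq:strip}
\rho(v-\bar c)=j+O(L/\ell),\qquad|\partial Z_L|+|\partial P|+|\partial\bar c|\le C/\ell,\qquad j\,\partial_x\rho\ge-C/\ell .
\end{equation}
For the second bound, note that the singular part of the derivative of $Z$ or $f(Z)$ in the direction $(1,X_l'(t))$ has density $O(L/\ell)$ along the curve. For the third, the singular part of $\partial_x\bar\rho$ has the sign of $j$, by Definition~\ref{def:pr}(c). For large $A$, the first bound shows that on $\ca S_l$ the function $v-\bar c$ has the sign of $j$ and $|v-\bar c|\ge\alpha$, for some constant $\alpha>0$.

\emph{Step 3: the layers.} Let $M$ be a constant with $M^2>2\sup P/\rho$. Choose smooth functions $a\colon\R\to(-\infty,0)$ and $\varpi\colon\R\to[0,1]$ such that
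\[
a(y)=\begin{cases}-M,&y\le\alpha/2,\\-y,&y\ge\alpha,\end{cases}\qquad\qquad
\varpi(y)=\begin{cases}0,&y\le-\alpha/2,\\1,&y\ge\alpha/2.\end{cases}
\]
With $y=v-\bar c$, put
\[
a_1=a(y),\qquad a_2=-a(-y),\qquad\varpi_1=L^2+(1-2L^2)\varpi(y),\qquad\varpi_2=1-\varpi_1,
\]
and let $\varphi\in(0,1)$ solve
\begin{equation}\label{eq:phi}
\varphi\sum_{i=1}^2\varpi_ia_i^2+\frac{\varphi^2}{1-\varphi}\Big(\sum_{i=1}^2\varpi_ia_i\Big)^2=\frac P\rho .
\end{equation}
To see that this is possible, regard $y$, $P/\rho\ge0$ and $L^2$ as parameters in a compact set, and first take $L=0$. The left-hand side vanishes at $\varphi=0$ and has a positive derivative in $\varphi$. If $|y|\le\alpha/2$, it is at least $M^2/2$ at $\varphi=\frac12$. If $|y|\ge\alpha/2$, only one weight is nonzero, and it tends to infinity as $\varphi\to1$. By compactness and the implicit function theorem, for small $L$ the solution exists and stays away from $1$. It is a smooth function of the parameters, and it vanishes exactly when $P=0$. Define
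\[
\varphi_i=\varphi\varpi_i,\quad c_i=v+a_i\quad(i=1,2),\qquad\varphi_0=1-\varphi,\quad c_0=v-\frac\varphi{1-\varphi}\sum_{i=1}^2\varpi_ia_i .
\]
Then $\sum_{i=0}^2\varphi_ic_i=v$ and $\sum_{i=0}^2\mu_i(c_i-v)^2=P$. Hence \eqref{eq:t1} follows from \eqref{eq:moll}. The supremum in the statement tends to zero by \eqref{eq:P} and \eqref{eq:omega}.

\emph{Step 4: mass exchange and energy supply.} Subtract $c_0$ times the momentum balance from \eqref{eq:t2}, and add $c_0^2/2$ times the mass balance. This shows that \eqref{eq:t2} is equivalent to
\begin{equation}\label{eq:N}
\partial_tN+\partial_x(c_0N)=\ca Q,\qquad\ca Q=\sum_{i=1}^2\Big(\mu_i(c_0-c_i)\big(\partial_tc_i+c_i\partial_xc_i+\partial_x\hh(\rho)\big)-\frac{r_i}2(c_0-c_i)^2\Big).
\end{equation}
For $i=1,2$, Step 3 and \eqref{eq:P} give $\mu_i+L|\nabla\mu_i|\le C(\omega_2+L^2)$ and $|\nabla c_i|\le C/L$. Since $r_0=-r_1-r_2$, we have everywhere
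\begin{equation}\label{eq:crude}
|r|+|\ca Q|\le C(\omega_2/L+L).
\end{equation}

On a strip we can do better. One vane is active there, namely $i=1$ if $j>0$ and $i=2$ if $j<0$. The other has weight $L^2$ and contributes $O(L)$ to $r$ and $\ca Q$. The active vane has $c_i=X_l'(t)$, so $r_i=\partial\mu_i=O(1/\ell)$ by \eqref{eq:strip}. Moreover,
\begin{equation}\label{eq:trans}
c_0-X_l'=\frac{v-\bar c}{1-\varphi}+O(L^2)
\end{equation}
has the sign of $j$ and modulus at least $\alpha/2$. Using also $|X_l''|\le C/\ell$ and the last bound in \eqref{eq:strip}, we obtain
\begin{equation}\label{eq:fine}
|r|+\ca Q^-\le C/\ell\qquad\text{on }\ca S_l,
\end{equation}
where $\ca Q^-$ is the negative part.

We integrate over three regions. The set $\{\ell<AL\}$ contributes $O(L)$, by \eqref{eq:crude}, \eqref{eq:omega} and $\omega_2\le C\omega_1$. The strips contribute at most $C\int_{\ell\ge AL}L/\ell\,dt$, by \eqref{eq:fine}. On the remaining region $\omega_2\le C\omega_1L/\ell$, and \eqref{eq:crude} and \eqref{eq:omega} give the same bound up to $O(L)$. Thus
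\begin{equation}\label{eq:L1}
\|r\|_{L^1}+\|\ca Q^-\|_{L^1}\le CL\log(1/L).
\end{equation}

\emph{Step 5: the transverse velocity.} Let $\Xi(t,x)$ be the flow of $c_0$. We claim that
\begin{equation}\label{eq:traj}
\sup_x\int_0^T\big(|r|+|\ca Q|\big)(t,\Xi(t,x))\,dt\le C .
\end{equation}
By \eqref{eq:crude}, the integrand is at most $C/L$. A trajectory spends a time $O(L)$ in $\{\ell<AL\}$. By \eqref{eq:trans}, each visit to a strip also lasts $O(L)$. The trajectory always crosses a given strip in the same direction, so it must go around $\T$, relative to the strip, before the next visit. The number of visits is therefore bounded. At all other times $\omega_2\le CL^2/\ell^2$, and $\int_{\ell\ge AL}L/\ell^2\,dt\le C$. This proves \eqref{eq:traj}.

Let $\mathsf J=\partial_x\Xi$. Along trajectories, $\frac d{dt}(\mu_0\mathsf J)=r_0\mathsf J$. Since $\mu_0$ is bounded above and below, \eqref{eq:traj} shows that $\mathsf J$ is too. Equation \eqref{eq:N} reads $\frac d{dt}(N\mathsf J)=\ca Q\mathsf J$. Choose a smooth datum with
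\[
0<N(0,x)-\int_0^T\ca Q^-(t,\Xi(t,x))\,\mathsf J(t,x)\,dt\le L .
\]
The solution is smooth and positive, and it is bounded by \eqref{eq:traj}. By \eqref{eq:L1}, $\int N(0)\,dx\le\|\ca Q^-\|_{L^1}+L\to0$. Setting $w=(2N/\mu_0)^{1/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each $L$, take the flow of Proposition~\ref{prop:shocks} and apply Proposition~\ref{prop:three} with $\delta=L$. This gives fields $U^{\nu,L}$. The constant in Proposition~\ref{prop:three} does not depend on $L$. Hence, for $\nu$ small depending on $L$, these fields take values in one compact subset of $\ca O$, and
\[
\lim_{L\to0}\limsup_{\nu\to0}\Idyn(U^{\nu,L})=0 .
\]
By \eqref{eq:close} and \eqref{eq:moments}, in the same iterated limit $\rho\to\bar\rho$ and $u_1\to\bar v$ in $C([0,T];L^2)$, $u_2(0)\to0$ in $L^2$, and $s,u_3\to0$ uniformly. In particular $\ca I_0\to0$.

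Let $L=L(\nu)$ tend to zero so slowly that all these limits, including \eqref{eq:close} and $d\to0$, hold along $U^{\nu,L(\nu)}$. Replace this field by a network, using Lemma~\ref{lem:net} with $\delta=\nu$. This proves (i) and (ii).

Up to a uniformly small error, $u_2^\nu$ equals $W_2(t,x_1,x_3/d)$. This function is bounded and independent of $x_2$, and it has mean zero over each period $2d$ in $x_3$. The first two claims in (iii) follow. Finally, $\int E^\nu dx$ is constant in time and converges to the energy of $U_0$. Together with (ii), this identifies the limit of $\frac12\int\rho^\nu|u_2^\nu|^2(t)\,dx$ as $\Delta(t)$.
\end{proof}

\section{Conclusions}

The thermodynamic loss of a gas enforces the conservation laws and penalizes violations of the second law. For bounded fields, this controls the error uniformly in the viscosity while the Euler flow is Lipschitz. In three dimensions it does not control the error in the presence of shocks, because it does not force a shock to produce entropy. The energy that should become heat can be stored in fine transverse motion at vanishing loss. A certificate for such flows that is uniform in $\nu$ therefore needs more information than the smallness of $\ca I^\nu$.

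The result has limits. It treats planar, piecewise regular flows with constant entropy, and the construction uses all three space dimensions. The fluctuating fluxes are $o(\nu^{1/2})$ in $L^2$ but not zero, so we make no claim about inviscid limits of exact solutions. No rate is obtained, and estimates whose constants grow as $\nu\to0$ are not excluded. Finally, we prove that wrong networks with vanishing loss exist, not that a given optimizer finds them.

\appendix
\section{Appendix: relative entropy}\label{app}

The function $\ca H(U)=-\rho s$ has a positive definite Hessian on $\ca O$ and is an entropy for the Euler flux $F$. Its derivatives in $m$ and $E$ are $u/\vartheta$ and $-1/\vartheta$. Set
\[
\ca H(U|\bar U)=\ca H(U)-\ca H(\bar U)-D\ca H(\bar U)(U-\bar U),
\]
and define $F(U|\bar U)$ in the same way. On compact subsets of $\ca O$, the quantity $\ca H(U|\bar U)$ is comparable to $|U-\bar U|^2$, and $|F(U|\bar U)|\le C|U-\bar U|^2$.

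Let $\ca E(U)=\Div\ca D$, where $\ca D=(0,\mathsf S,\mathsf Su+\mathsf j)$ with $\mathsf S$ symmetric, and let $\bar U$ be a Lipschitz solution of $\ca E(\bar U)=0$. The computation of \cite{Daf,DiP} gives
\begin{equation}\label{eq:relent}
\frac d{dt}\int\ca H(U|\bar U)=\int\nabla\big(D\ca H(\bar U)\big):\big(\ca D-F(U|\bar U)\big)-\int\Big(\frac{\mathsf S:Du}\vartheta+\frac{\mathsf j\cdot\nabla\vartheta}{\vartheta^2}\Big).
\end{equation}

\end{document}
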